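# The Minimax Regret of Networked Bandits with Side Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the side-reward model of Tang and Zhou, $K$ independent arms are the vertices of a known graph, and pulling an arm collects and reveals the rewards of its closed neighborhood. We determine how small the distribution-free regret over $n$ slots can be, for $n$ at least polynomial in $K$. On quasi-random regular graphs with neighborhoods of size $d\le K/2$, the minimax regret is $(1+o(1))\sqrt{(K-d)n\ln d/2}$. On every regular graph without 4-cycles, it lies asymptotically between $\sqrt{Kn\ln d/3}$ and $\sqrt{Kn\ln d/2}$. On an arbitrary graph whose largest neighborhood has size $d$, it is $\sqrt{(K-d)n}$ up to a factor $O(\sqrt{\ln 2d})$ in either direction, and both extremes occur. When $M$ arms are pulled together, we find the worst-case regret up to a universal constant for every degree bound, and its exact leading constant when degrees are unrestricted.

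## I. Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among $K$ arms with unknown rewards. Her regret is what she loses against the best fixed choice. The minimax regret over $n$ slots has order $\sqrt{Kn}$ when she sees only the chosen reward [2], [3]. It is asymptotically $\sqrt{n\ln K/2}$ in the experts problem, where she sees all rewards [4].

Tang and Zhou [1] place the arms on a graph and distinguish two effects of a pull. Under *side observation*, the rewards of neighboring arms are seen. Under *side reward*, they are also earned, as when a promotion sent to one user leads her friends to buy. For side rewards they give the bound $49K\sqrt{nK}$ when one arm is pulled per slot, and a bound growing as $n^{5/6}$ when several are pulled. They give no lower bound.

General semi-bandit results reduce the single-play bound to $\sqrt{Kn\ln K}$, up to factors logarithmic in $n$ [11], while the classical lower bound is $\sqrt{Kn}$. These results do not determine the role of the graph, and two difficulties stand in the way. First, changing one mean changes the values of many arms, so on an irregular graph it is not obvious how to make enough arms compete. Second, on a sparse graph the decision maker can concentrate on promising regions, so a sharp lower bound must control adaptive search.

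Our contributions are as follows.

- For single-play, we give a policy with regret $O(\sqrt{Kn\ln 2\bar d})$, where $\bar d$ is the average neighborhood size (Theorem 1).
- We prove lower bounds that match its leading constant on quasi-random regular graphs, and come within a factor $\sqrt{3/2}$ on all regular graphs without 4-cycles (Theorem 2). On these graphs a larger degree increases the regret through the factor $\sqrt{\ln d}$.
- We prove a lower bound for every graph and every feasible strategy set (Theorem 3). It shows that the single-play regret depends, up to a logarithmic factor, only on the number of arms missed by the largest neighborhood.
- For combinatorial-play, we show that the worst-case regret has order $\sqrt{KMn\ln(2\min\{d,K/M\})}$. Without a degree bound it is $(1+o(1))\sqrt{KMn\ln(K/M)/2}$ as $K/M\to\infty$ (Theorem 4).

Section II states the model. Sections III and IV treat single-play and combinatorial-play, and Section V gives examples. Section VI discusses earlier work and Section VII concludes. Two proofs are in the Appendix.

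## II. Models and Problem Formulation

Let $G=(V,E)$ be an undirected graph on $K\ge2$ arms, and let $N_v$ consist of $v$ and its neighbors. In slot $t$, arm $i$ has reward $X_{i,t}\in[0,1]$, drawn from a fixed unknown distribution with mean $\mu_i$ and variance $\sigma_i^2\le\min\{\mu_i,1/4\}$. As in [1], all rewards are independent. For a vector $y$ we write $y(Y)=\sum_{i\in Y}y_i$.

1. *Combinatorial-play with Side Rewards (CSR).* A family $F$ of strategies is given, each a nonempty set of at most $M$ arms. Playing $x\in F$ reveals and earns $X_{i,t}$ for all $i\in Y_x=\bigcup_{v\in x}N_v$. We assume that each arm lies in some $Y_x$, since other arms play no role.
2. *Single-play with Side Rewards (SSR).* This is the case where $F$ consists of all single arms.

If $I_t$ is the strategy played in slot $t$, the regret is
$$\mathfrak R_n=n\max_{x\in F}\mu(Y_x)-\mathbf E\sum_{t=1}^n\mu(Y_{I_t}).$$
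The minimax regret $\mathfrak R_n^*$ is the infimum over policies of the supremum of $\mathfrak R_n$ over reward distributions. Policies may be randomized and know $G$, $F$ and $n$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $d$, $\bar d$ | largest and average size of $N_v$ |
| $\lambda$ | largest size of $N_u\cap N_v$ with $u\ne v$ |
| $N$ | largest size of $Y_x$ (equal to $d$ in SSR) |
| $U$ | $K-N$ |

The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to universal constants. Asymptotic statements hold along any sequence of instances satisfying the hypotheses. Each lower bound is proved for the regret averaged over a prior that does not depend on the policy.

## III. Single-play with Side Rewards

### A. A policy and its regret

The policy rests on two ideas. If reward estimates are centered near the true means, independence makes their variances add over a neighborhood. Also, a regularizer that acts like Shannon entropy only on probabilities below about $d/K$ pays $\ln d$ in place of $\ln K$.

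We describe the policy in a form that also covers CSR. A *block system* assigns to each strategy $x$ a set of blocks $c$, with nonempty sets $Y_c$ that partition $Y_x$. Different strategies may share blocks, and every block belongs to some strategy. In the *trivial* system, each strategy is its own single block.

Let $\mathcal P$ be the convex hull of the block indicator vectors of the strategies. For $p\in\mathcal P$, put $w_i(p)=\sum_{c:\,i\in Y_c}p_c$. This is the probability of observing $i$ under any random strategy with block marginals $p$.

We use $\Psi(p)=\sum_c\psi_c(p_c)$, with one of two choices.

- **(H)** Any block system, with thresholds $\rho_c\ge|Y_c|/K$ and $\psi_c(z)=-2\int_0^z\ln(1+\sqrt{\rho_c/r})\,dr$.
- **(E)** The trivial system, with $\psi_c(z)=z\ln z$.

> **Algorithm 1.** The parameters are $\eta>0$ and $\varepsilon\in(0,1]$. Set $\theta=\varepsilon^2/K$ and $\gamma=2K\eta/\varepsilon$.
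>
> 1. *Warm-up.* For each arm $i$, play a strategy that observes it $\lceil2\theta^{-2}\ln(2Kn)\rceil$ times. With $\bar X_i$ the average of these observations, set $m_i=\min\{1,\bar X_i+\theta/2\}$.
> 2. In each remaining slot $t=1,2,\dots$, let $p_t$ maximize $\eta\langle w(p),\,m+\sum_{r<t}\hat X_r\rangle-\Psi(p)$ over $\mathcal P$. Play a random strategy $I_t$ with block marginals $p_t$, and set
> $$\hat X_{i,t}=m_i+\frac{X_{i,t}-m_i}{w_i(p_t)+\gamma}\,\mathbf 1\{i\in Y_{I_t}\}.$$

The warm-up *succeeds* if $\mu_i\le m_i\le\mu_i+\theta$ for all $i$.

**Lemma 1.** *The warm-up and the event that it fails contribute $O(K^4\varepsilon^{-4}\ln(2Kn))$ to the regret. Conditional on any successful warm-up, the remaining regret is at most*
$$\frac B\eta+\frac{e^{2\varepsilon}\eta}{2}\,\mathbf E\sum_tW(p_t)+2\varepsilon\eta Kn.\tag{1}$$
*Here, under (H),*
$$B=\max_{p\in\mathcal P}\sum_cp_c\ln\Big(5+\frac{5\rho_c}{p_c}\Big),\qquad W(p)=\sum_i(\sigma_i^2+\varepsilon)\Big(1+\max_{c:\,i\in Y_c}\sqrt{p_c/\rho_c}\Big).$$
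*Under (E), $B=\ln|F|$ and $W(p)=\sum_i(\sigma_i^2+\varepsilon)(1-w_i(p))$.*

*Proof.* See Appendix A. ∎

Suppose that $W\le W_0$ on $\mathcal P$ and $n\ge K^8$. Take $\varepsilon=K^{-1/9}$ and optimize $\eta$. Since $K^{40/9}\le\sqrt K\,n^{71/144}$, we obtain
$$\mathfrak R_n^*\le\sqrt{2Bn\,(e^{2\varepsilon}W_0+4\varepsilon K)}+C\sqrt{Kn}\;n^{-1/144}\ln n.\tag{2}$$

**Theorem 1.** *In SSR with $n\ge K^8$, every graph satisfies $\mathfrak R_n^*\le C\sqrt{Kn\ln2\bar d}$. As $\bar d\to\infty$,*
$$\mathfrak R_n^*\le(1+o(1))\sqrt{\tfrac12Kn\ln\bar d}.$$
*If $G$ is regular and $d\le K/2$, the factor $K$ in the last bound can be replaced by $K-d$.*

*Proof.* Use (H) with the trivial system and $\rho_v=a|N_v|/K$, where $a=\ln(e\bar d)$. Jensen's inequality gives $B\le\ln(5+5a\bar d)$. By Cauchy–Schwarz,
$$\sum_i\max_{v\in N_i}\sqrt{p_v/\rho_v}\le\Big(K\sum_v|N_v|\,p_v/\rho_v\Big)^{1/2}=K/\sqrt a.$$
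So (2) applies with $W_0=(\frac14+\varepsilon)(1+a^{-1/2})K$, which gives the first two claims.

The third claim follows from the second when $d\le K/\ln K$. Otherwise use (E), for which $B=\ln K=(1+o(1))\ln d$ and $W_0=(\frac14+\varepsilon)(K-d)$. ∎

### B. Lower bounds

In a regular graph, $\sum_v|N_u\cap N_v|=d^2$ for every $u$, so the average overlap is $d^2/K$. We call the graph *quasi-random* if $\lambda\le(1+o(1))d^2/K$.

The hard instances raise the means on one hidden neighborhood. In a quasi-random graph, each pull tests all other candidates at about the same rate. In a sparse graph, the policy chooses which candidates to test. The main step is to show that it cannot make this choice favor the true candidate prematurely.

**Theorem 2.** *Consider SSR on regular graphs with $d\to\infty$ and $n\ge K$.*

*(a) If $d\le K/2$ and $\lambda\le(1+o(1))d^2/K$, then*
$$\mathfrak R_n^*\ge(1-o(1))\sqrt{\tfrac12(K-d)\,n\ln d}.$$

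*(b) If $\lambda\le d^{1-\beta+o(1)}$ for a fixed $\beta\in(0,1]$, then*
$$\mathfrak R_n^*\ge(1-o(1))\sqrt{\tfrac\beta3Kn\ln d}.$$

For $n\ge K^8$, Theorem 1 turns part (a) into an asymptotic equality.

*Proof.* Fix a policy and $\delta\in(0,1/10)$. All $o(1)$ terms below are uniform over policies. In case (a) put $\beta=1$ and $\pi=d/K$. In case (b) put $\pi=0$.

**1. Plant a neighborhood and truncate its likelihood ratio.**

Let $a_{vi}=\mathbf 1\{i\in N_v\}-\pi$. Under $\mathbf P_0$, all rewards are Bernoulli with mean $1/2$. Under $\mathbf P_v$, they are Bernoulli with means $(1+ha_{vi})/2$, where $h=o(1)$ is chosen below. Under $\mathbf P_v$, every pull of an arm other than $v$ loses at least $h(d-\lambda)/2$. Let $J_v(t)$ count the pulls of $v$ in the first $t$ slots.

Reveal the $d$ observations of each slot one at a time in a fixed order, and put the policy's random seed in the initial $\sigma$-field. The $k$th observation concerns a predictable arm $i_k$. Write its value as $(1+\xi_k)/2$ with $\xi_k=\pm1$. Define
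$$L_v(k)=\prod_{j\le k}(1+ha_{vi_j}\xi_j),\qquad T_v(k)=h^2\sum_{j\le k}a_{vi_j}^2.$$
Thus $L_v$ is the likelihood ratio of $\mathbf P_v$ to $\mathbf P_0$. Set
$$\Lambda=d^{\beta(1-\delta)},\qquad H=2(1-3\delta)\beta\ln d.$$

Fix $t\le n$. Let $\tau_v$ be the first $k\le td$ with $L_v(k)\ge\Lambda$ or $T_v(k)>H$, and let $\tau_v=td$ if there is none. Put $L_v^*=L_v(\tau_v)$. Then $\mathbf E_0L_v^*=1$, $L_v^*\le2\Lambda$ and $T_v(\tau_v)\le H+1$.

Let $\omega=\delta(1+\delta)/(2(1-h))$. Taylor's theorem gives $\frac12[(1+y)^{1+\delta}+(1-y)^{1+\delta}]\le1+\omega y^2$ for $|y|\le h$. Hence $L_v^{1+\delta}e^{-\omega T_v}$ is a $\mathbf P_0$-supermartingale, and
$$\mathbf E_0\big[L_v^*\mathbf 1\{L_v^*\ge\Lambda\}\big]\le\Lambda^{-\delta}e^{\omega(H+1)}\le d^{-\beta\delta^2+o(1)}=o(1).$$

If $T_v(td)\le H$ and $L_v^*<\Lambda$, then $L_v^*=L_v(td)$. So every event $\mathcal E_v$ that is determined by the first $t$ slots and implies $T_v(td)\le H$ satisfies
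$$\mathbf P_v(\mathcal E_v)\ge\mathbf E_0[L_v^*\mathbf 1_{\mathcal E_v}]-o(1).\tag{3}$$

**2. Proof of (a).**

Write $\lambda\le(1+\zeta)d\pi$ with $0\le\zeta=o(1)$. For $u\ne v$,
$$\sum_{i\in N_u}a_{vi}^2=|N_u\cap N_v|(1-2\pi)+d\pi^2\le b:=(1+\zeta)d\pi(1-\pi).$$
For $u=v$ the sum is at most $d$. Take $h^2=H/((1+\delta)nb)$, which is $o(1)$ because $nb\ge d^2/2$.

The event $\mathcal E_v=\{J_v(n)\le\delta nb/d\}$ implies $T_v(nd)\le H$. Since $\sum_vJ_v(n)=n$, it fails for at most $d/(\delta b)\le2K/(\delta d)$ arms on any history. By (3) with $t=n$,
$$\frac1K\sum_v\mathbf P_v(\mathcal E_v)\ge1-\frac{4\Lambda}{\delta d}-o(1)=1-o(1).$$
On $\mathcal E_v$, at least $(1-\delta)n$ pulls miss $v$. The regret averaged over $v$ is therefore at least
$$(1-\delta-o(1))\frac{nhd(1-\pi)}2=(1-\delta-o(1))\sqrt{\frac{H(K-d)n}{4(1+\delta)}}.$$
Letting $\delta\to0$ proves (a).

**3. Control adaptive search in case (b).**

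The overlap identity gives $K\lambda\ge d^2-d\ge d^2/2$, and hence $d/K=o(1)$. Put
$$Q=\frac{nd^2}K,\qquad O_v(t)=\sum_{r\le t:\ I_r\ne v}|N_{I_r}\cap N_v|.$$
Thus $O_v(t)$ counts the observations of $N_v$ obtained by pulling other arms.

For a scale $s\in[\delta,3/2]$, take $h^2=H/((1+2\delta)sQ)$, which is $o(1)$ because $Q\ge d^2$. Since $T_v(td)=h^2(O_v(t)+dJ_v(t))$, inequality (3) applies to
$$\mathcal E_v(t)=\{O_v(t)\le(1+\delta)sQ,\ \ J_v(t)\le\delta sQ/d\}.$$
We claim that, uniformly in $s$ and $t$,
$$\sum_v\mathbf P_v(\mathcal E_v(t))\ge\sum_v\mathbf P_0(O_v(t)\le sQ)-o(K).\tag{4}$$

Write $O_v=O_v(t)$. At most $K/(\delta sd)$ arms violate the condition on $J_v(t)$, and $L_v^*\le2\Lambda=o(d)$. So (3) gives
$$\sum_v\mathbf P_v(\mathcal E_v(t))\ge\sum_v\mathbf E_0\big[L_v^*\mathbf 1\{O_v\le(1+\delta)sQ\}\big]-o(K).\tag{5}$$

We next approximate the set of arms with small $O_v$ by a set with a short description. Draw $\ell=\lceil K\lambda d^{-2}\ln d\rceil$ slots $r_1,\dots,r_\ell$ uniformly from $\{1,\dots,t\}$, independently of each other and of the history. Let
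$$\hat O_v=\frac t\ell\sum_{j:\ I_{r_j}\ne v}|N_{I_{r_j}}\cap N_v|,\qquad \hat S=\{v:\hat O_v\le(1+\delta/2)sQ\}.$$
Given the history, $\hat O_v$ has mean $O_v$ and variance at most $n\lambda O_v/\ell\le QO_v/\ln d$.

If $O_v\le sQ$ or $O_v>(1+\delta)sQ$, then $O_v$ is at distance at least $\frac\delta4\max\{O_v,sQ\}$ from the threshold defining $\hat S$. By Chebyshev's inequality, $\hat O_v$ then falls on the wrong side with probability at most $16/(\delta^2s\ln d)$. Hence
$$\mathbf 1\{O_v\le sQ\}-o(1)\le\mathbf P(v\in\hat S\mid\text{history})\le\mathbf 1\{O_v\le(1+\delta)sQ\}+o(1).\tag{6}$$

The set $\hat S$ is determined by a multiset of $\ell$ arms. It therefore belongs to a deterministic family $\mathcal S$ with
$$\ln|\mathcal S|\le\ln\binom{K+\ell}\ell=O(K\lambda d^{-2}\ln^2d).\tag{7}$$

For a fixed set $S$, we have
$$\sum_{v\in S}(L_v^*-1)=\sum_{k\le td}hq_k(S)\xi_k,\qquad q_k(S)=\sum_{v\in S\cap N_{i_k}}L_v(k-1)\mathbf 1\{k\le\tau_v\}.$$
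The coefficients are predictable and satisfy $0\le q_k(S)\le q_k(V)\le d\Lambda$. So $\sum_kh^2q_k(S)^2\le d\Lambda A$, where $A=h^2\sum_kq_k(V)$ does not depend on $S$.

A change of measure gives $\mathbf E_0A=\sum_v\mathbf E_vT_v(\tau_v)\le K(H+1)$. By Markov's inequality, $A\le K\ln^2d$ with $\mathbf P_0$-probability $1-o(1)$.

For fair signs $\xi_k$ and predictable $c_k$, the exponential supermartingale gives $\mathbf P(\sum c_k\xi_k\le-z,\ \sum c_k^2\le y)\le e^{-z^2/(2y)}$. Thus
$$\mathbf P_0\Big(\sum_{v\in S}L_v^*\le|S|-\frac K{\ln d},\ A\le K\ln^2d\Big)\le\exp\Big(-\frac K{2d\Lambda\ln^4d}\Big).$$
The quantity $K/(2d\Lambda\ln^4d)$ is at least $K\lambda d^{-2}\cdot d^{\beta\delta-o(1)}$. It dominates (7), and it tends to infinity because $K\lambda d^{-2}\ge1/2$.

By a union bound, with probability $1-o(1)$ every $S\in\mathcal S$ has $\sum_{v\in S}L_v^*\ge|S|-K/\ln d$. As $L_v^*\ge0$, it follows that
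$$\mathbf E_0\sum_{v\in\hat S}L_v^*\ge\mathbf E_0|\hat S|-o(K).$$
Combining this with (5), both sides of (6), and $\mathbf E_0L_v^*=1$ proves (4).

**4. Average over the scale.**

Let $g(s)=\frac1{nK}\sum_{t,v}\mathbf P_0(O_v(t)\le sQ)$. The law $\mathbf P_0$ does not depend on $s$, and $\sum_vO_v(t)\le td^2$. Therefore
$$\int_0^\infty(1-g(s))\,ds=\frac1{nKQ}\sum_{t,v}\mathbf E_0O_v(t)\le\frac{n+1}{2n}.$$
In particular, $\int_\delta^{3/2}g(s)\,ds\ge1-\delta-o(1)$.

The number of pulls that miss $v$ is at least $\sum_t\mathbf 1_{\mathcal E_v(t)}-\delta sQ/d$, and $Q/d=o(n)$. Let $R(s)$ be the regret at scale $s$, averaged over $v$. By (4),
$$R(s)\ge\frac{nhd}2\,(g(s)-o(1))=\frac{R_0}{\sqrt s}\,(g(s)-o(1)),\qquad R_0=\sqrt{\frac{HKn}{4(1+2\delta)}}.$$
Now draw $s\in[\delta,3/2]$ with density proportional to $\sqrt s$. Since $\int_0^{3/2}\sqrt s\,ds=\sqrt{3/2}$, the average regret is at least $(1-\delta-o(1))\sqrt{2/3}\,R_0$. Letting $\delta\to0$ proves (b). ∎

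## IV. Combinatorial-play with Side Rewards

We first allow any graph and any feasible set. Equal means no longer make the strategies tie, and negative means are not available to correct this. We obtain suitable means from a packing linear program, whose dual solution supplies the prior.

**Theorem 3.** *For every $G$ and $F$ and every $n\ge K$,*
$$\frac1{64}\sqrt{\frac{Un}{\ln2N}}\le\mathfrak R_n^*\le C\sqrt{Un\ln|F|}+CK^8\ln(2Kn).$$
*In SSR with $n\ge K^{17}$, every graph satisfies*
$$\frac1{64}\sqrt{\frac{(K-d)n}{\ln2d}}\le\mathfrak R_n^*\le C\sqrt{(K-d)\,n\ln2d}.\tag{8}$$

*Proof.* See Appendix B. ∎

For large $F$, the term $\ln|F|$ can be wasteful. Two pulled arms interact only if their neighborhoods meet, so we split each strategy into groups that do not interact and use these groups as blocks.

**Theorem 4.** *Let $K\ge2M$ and $n\ge K^8$. Let $\mathfrak R_n^*(K,M,d)$ be the largest minimax regret over all graphs on $K$ arms with neighborhoods of size at most $d$, and all feasible sets with strategies of size at most $M$. Then*
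$$\mathfrak R_n^*(K,M,d)\asymp\sqrt{KMn\ln\big(2\min\{d,K/M\}\big)}.$$
*Moreover, as $K/M\to\infty$,*
$$\mathfrak R_n^*(K,M,K)=(1+o(1))\sqrt{\tfrac12KMn\ln(K/M)}.$$

*Proof.*

**1. Upper bound without a degree restriction.**

Use (E) and (2), with $B\le M\ln(eK/M)$ and $W_0=(\frac14+\varepsilon)K$.

**2. Upper bound in terms of $d$.**

Join two distinct arms when their neighborhoods meet. This auxiliary graph has degree at most $d^2$. Let the blocks of $x$ be the connected components that $x$ induces in it, with $Y_c=\bigcup_{v\in c}N_v$. These sets partition $Y_x$. A connected set of size $k$ is the vertex set of a walk with $2(k-1)$ steps, so there are at most $Kd^{4(k-1)}$ blocks of size $k$.

Use (H) with $\rho_c=\rho=Md/K$. We have $p_c\le w_i$ for $i\in Y_c$, and $\sum_iw_i\le Md$. Hence
$$W(p)\le\tfrac54\sum_i\big(1+\sqrt{w_i/\rho}\big)\le\tfrac52K.$$
For any $a\ge1$, we have $p_c\ln(5+5\rho/p_c)\le p_c\ln(5a)+\rho/a$. Take $a=(2d^4)^{|c|}$ and use $\sum_c|c|p_c\le M$. This gives
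$$B\le M\ln(10d^4)+\rho\sum_{k\ge1}\frac{Kd^{4(k-1)}}{(2d^4)^k}\le M\ln(10d^4)+M.$$
Now (2) yields $O(\sqrt{KMn\ln2d})$.

**3. Lower bounds.**

Split the arms into $M$ parts of size at least $k=\lfloor K/M\rfloor\ge2$, with no edges between parts. Let a strategy choose one arm from each part, and draw the instances on the parts independently. Regret adds over the parts. On any one part, the policy acts as a randomized SSR policy, because the other parts can be simulated. So the lower bounds for the parts add.

Padding a part with isolated arms of reward zero preserves its lower bound, since pulls of those arms can be replaced by any other pull.

Let $d'=\min\{d,k\}$. If $d'$ is below a sufficiently large constant, use edgeless parts and Theorem 3. Otherwise take a power of two $q\in[\sqrt{d'}/4,\sqrt{d'}/2]$, and fill at least half of each part with disjoint copies of the point-line graph in Example 2 below. Theorem 2(b) gives regret of order at least $\sqrt{kn\ln d'}$ per part.

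For the exact constant, use Example 1 with a prime $q=(1-o(1))\sqrt k$ satisfying $q^2\le k$, and $r=\lfloor q/\ln q\rfloor$. Its neighborhoods have size $k^{1-o(1)}$ and $o(k)$. Theorem 2(a) gives $(1-o(1))\sqrt{kn\ln k/2}$ per part. ∎

## V. Examples

All examples concern SSR. The upper bounds assume the horizons stated in Theorems 1 and 3.

**Example 1 (exact constant).** Choose $r$ directions in the plane $\mathbb F_q^2$, and join two points if the line through them has a chosen direction. Then $K=q^2$, $d=r(q-1)+1$ and $\lambda\le r^2+q$. If $r/\sqrt q\to\infty$ and $r\le q/2$, the graph is quasi-random, so
$$\mathfrak R_n^*=(1+o(1))\sqrt{\tfrac12(K-d)\,n\ln d}.$$

**Example 2 (sparse graphs).** A regular graph without 4-cycles has $\lambda\le3$. As $d\to\infty$,
$$\tfrac13-o(1)\le\frac{(\mathfrak R_n^*)^2}{Kn\ln d}\le\tfrac12+o(1).$$
One such graph is the incidence graph of the points and non-vertical lines of $\mathbb F_q^2$, with $K=2q^2$ and $d=q+1$. The same bounds hold for the hypercube, where $\lambda=2$ and $d=1+\log_2K$. Its regret therefore has order $\sqrt{Kn\ln\ln K}$.

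**Example 3 (a small clique cover does not help).** If $d\le(1-c)K$ for a fixed $c>0$, Theorem 3 forces regret of order at least $\sqrt{Kn/\ln K}$. This holds even if two cliques cover the graph. With side observation alone, such a graph has regret $O(\sqrt{n\ln K})$ [6].

**Example 4 (the lower end of (8) is attained).** Examples 1 and 2 attain the upper end of (8). For the lower end, take $2^{L-j}$ disjoint cliques of size $2^j$ for each $0\le j<L$. Then $K=L2^L$ and $\ln2d=L\ln2$. We show that $\mathfrak R_n^*=O(\sqrt{Kn/L})$ for $n\ge K^{17}$.

Run the warm-up with $\varepsilon=1/L$. Keep one arm from each clique $c$ whose value $m(Y_c)$ is within $1$ of the largest. Let $k$ cliques be kept, and let $u$ be the optimal expected reward.

If the warm-up succeeds, an optimal clique is kept, and every kept clique has size at least $\max\{1,u-1\}\ge u/2$. At most $2^{L+1}/a$ cliques have size at least $a$, so $ku\le4K/L$.

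Bound (1) is conditional on the warm-up, so it applies to the kept strategies and the arms they cover. Use (H) with $\rho_c=1/k+|Y_c|/K$. Then $B\le\ln15$, and
$$W(p)\le\sum_c(u+\varepsilon|Y_c|)\big(1+\sqrt{p_c/\rho_c}\big)\le2ku+2\varepsilon K\le10K/L.$$
Taking $\eta=\sqrt{L/(Kn)}$ in Lemma 1 proves the claim.

## VI. Related Works

Mannor and Shamir [5] introduced side observations on graphs. Over graphs with independence number $\alpha$, the worst-case regret has order $\sqrt{\alpha n(1+\ln(K/\alpha))}$ [6], [7]. Wen [12] treats combinatorial-play with such feedback. In these works the neighbors' rewards are observed but not earned.

The side-reward problem of [1] is a semi-bandit whose actions are the sets $Y_x$. Audibert, Bubeck and Lugosi [8] obtain $O(\sqrt{KNn})$ for actions of size $N$, without independence. Combes et al. [9] and Degenne and Perchet [10] exploit independence, and the latter obtain order $\sqrt{Kn\ln n}\,\ln N$ for large $n$. The closest upper bound is that of Wagenmaker, Katz-Samuels and Jamieson [11]. It is expressed through a Gaussian width, and implies $\sqrt{Kn\ln|F|}$ up to factors logarithmic in $n$. The lower bounds in [8] and [10] use specially built action sets, and the one in [9] is asymptotic for a fixed reward distribution. We know of no earlier minimax lower bound for side rewards that holds on every graph or identifies a leading constant.

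Several of our tools are borrowed. Algorithm 1 combines optimistic regularized leader updates [13], estimates centered at an estimated mean [14], and implicit exploration [15]. Interpolating between Shannon and Tsallis entropy to sharpen a logarithm is an idea of [6] and [7]. Truncating likelihood ratios is standard in testing for a planted set, a problem studied without adaptivity in [16]. The subsampling in Theorem 2 is Maurey's empirical method [17], and the testing step in Appendix B follows [3].

## VII. Conclusion

With single-play side rewards, the graph reduces the regret by more than a logarithmic factor only if one neighborhood contains almost all arms. On regular graphs with small overlaps it increases the regret by a factor of order $\sqrt{\ln d}$, and no graph does worse.

Three questions remain. In Example 2 we have not located the constant within $[1/3,1/2]$. Our lower bounds hold for $n\ge K$, but the matching upper bounds need much longer horizons, which we did not optimize. Finally, Algorithm 1 need not be computationally efficient when $F$ is exponentially large.

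## Appendix

### A. Proof of Lemma 1

The warm-up lasts $O(K^3\varepsilon^{-4}\ln(2Kn))$ slots, and each slot loses at most $K$. By Hoeffding's inequality it fails with probability at most $1/n$. From now on, condition on a successful warm-up.

**1. Bound the estimated regret.**

For $y\in\mathbb R^K$, let $\Phi(y)=\max_{p\in\mathcal P}\{\langle w(p),y\rangle-\Psi(p)/\eta\}$. Put $y_t=\sum_{r\le t}\hat X_r$ and $z_t=\hat X_t-m$. All coordinates of $p_t$ are positive, because $\psi_c'(0+)=-\infty$.

Let $D$ be the Bregman divergence of $\Psi$, and define
$$\Gamma_t=\max_{q\in\mathcal P}\{\langle w(q)-w(p_t),z_t\rangle-D(q,p_t)/\eta\}.$$
First-order optimality of $p_t$ gives $\Phi(y_t)\le\Phi(y_{t-1}+m)+\langle w(p_t),z_t\rangle+\Gamma_t$. Evaluating at $p_t$ gives $\Phi(y_{t-1})\ge\Phi(y_{t-1}+m)-\langle w(p_t),m\rangle$. Subtract these, sum over $t$, and use $\Psi\le0$. For every $x\in F$ we obtain
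$$\sum_t\hat X_t(Y_x)-\sum_t\langle w(p_t),\hat X_t\rangle\le\Phi(0)+\sum_t\Gamma_t.\tag{9}$$

We have $\Phi(0)\le B/\eta$. This is immediate under (E). Under (H), Jensen's inequality gives
$$-\psi_c(z)\le2z\ln\big(1+2\sqrt{\rho_c/z}\big)\le z\ln(5+5\rho_c/z).$$

**2. Bound $\Gamma_t$.**

Drop the index $t$. Put $g_c=\sum_ia_{ci}z_i$, where $a_{ci}=\mathbf 1\{i\in Y_c\}$ under (H) and $a_{ci}=\mathbf 1\{i\in Y_c\}-w_i$ under (E). In both cases $\langle w(q)-w(p),z\rangle=\sum_c(q_c-p_c)g_c$, because under (E) the coordinates of $p$ and of $q$ sum to one.

With the convention $\rho_c=\infty$ under (E), both choices satisfy
$$1/\psi_c''(r)=r\big(1+\sqrt{r/\rho_c}\big).$$
Since $|z_i|\le1/\gamma$ and $\rho_c\ge|Y_c|/K$, we also have $\eta|g_c|(1+\rho_c^{-1/2})\le2K\eta/\gamma=\varepsilon$.

Relax the maximum defining $\Gamma$ to separate maxima over $q_c\in[0,1]$. Each maximizer satisfies $|\psi_c'(q_c)-\psi_c'(p_c)|\le\eta|g_c|$. As $\psi_c''(r)\ge1/(r(1+\rho_c^{-1/2}))$ on $(0,1]$, this gives $|\ln(q_c/p_c)|\le\varepsilon$. So $\psi_c''\ge e^{-2\varepsilon}\psi_c''(p_c)$ between $p_c$ and $q_c$, and
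$$\Gamma\le\frac{e^{2\varepsilon}\eta}2\sum_cp_c\big(1+\sqrt{p_c/\rho_c}\big)g_c^2.$$

Given the past and the played strategy $I$, the $z_i$ are independent. Adding their variances and bounding the squared mean by Cauchy–Schwarz gives
$$\mathbf E[g_c^2\mid\text{past},I]\le\sum_{i\in Y_I}a_{ci}^2\,\frac{\sigma_i^2+K\theta^2}{w_i^2}.$$
Since $K\theta^2\le\varepsilon$, we get $\mathbf E[g_c^2\mid\text{past}]\le\sum_ia_{ci}^2(\sigma_i^2+\varepsilon)/w_i$. The sum $\sum_cp_ca_{ci}^2$ equals $w_i$ under (H) and $w_i(1-w_i)$ under (E). Hence $\mathbf E[\Gamma\mid\text{past}]\le e^{2\varepsilon}\eta W(p)/2$.

**3. Account for the bias.**

The conditional mean of $\hat X_{i,t}$ is $\mu_i+(m_i-\mu_i)\gamma/(w_i+\gamma)$, which lies in $[\mu_i,\mu_i+\theta\gamma/w_i]$. For an optimal $x$, the regret therefore exceeds the expected left side of (9) by at most $nK\theta\gamma=2\varepsilon\eta Kn$. This proves (1). ∎

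### B. Proof of Theorem 3

If $U=0$, one strategy collects every reward and $\mathfrak R_n^*=0$. Assume $U\ge1$.

**1. Choose the means.**

For $u>0$, linear programming duality gives
$$\begin{aligned}f(u)&:=\max\{\nu(V):\nu\in[0,1]^K,\ \nu(Y_x)\le u\text{ for all }x\in F\}\\&=\min_{y\ge0}\Big\{u\sum_xy_x+\sum_i\Big(1-\sum_{x:\,i\in Y_x}y_x\Big)_+\Big\}.\end{aligned}$$
The function $f$ is concave and piecewise linear, with $f(N)=K$. At $u=1/2$, a largest $Y_x$ has weight at most $1/2$, and so does each of the other $U$ arms. Thus $f(1/2)\le(1+U)/2$, and
$$\int_{1/2}^N(f'(u)-1)\,du\ge U/2.$$
So some point of differentiability $u\in(1/2,N)$ satisfies
$$u(f'(u)-1)\ge\kappa:=\frac U{2\ln2N}.$$

Fix optimal solutions $\nu$ and $y$ at this $u$. Then $S:=\sum_xy_x=f'(u)$ and $Su\le K$. By complementary slackness, $\nu(Y_x)=u$ whenever $y_x>0$, and $\sum_{x:\,i\in Y_x}y_x\le1$ whenever $\nu_i>0$. If $x$ is drawn with probability $y_x/S$, it follows that
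$$\mathbf E\,\nu(Y_a\cap Y_x)\le u/S\qquad\text{for every }a\in F.\tag{10}$$

Let $\mathbf P_0$ have Bernoulli rewards with means $\nu_i/2$. The inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives
$$\mathrm{kl}\big(\nu_i/2,\,(1\pm h)\nu_i/2\big)\le2h^2\nu_i\qquad(0\le h\le1/2).\tag{11}$$

**2. The case $S\ge4$.**

Take $h=\frac14\sqrt{S/(nu)}$. This is at most $1/2$, because $S/u\le4K\le4n$. Draw $x$ as in (10), and obtain $\mathbf P_x$ from $\mathbf P_0$ by multiplying the means on $Y_x$ by $1+h$.

Let $Z_x=\frac1{nu}\sum_t\nu(Y_{I_t}\cap Y_x)\in[0,1]$. The regret under $\mathbf P_x$ is at least $\frac12hun(1-\mathbf E_xZ_x)$. By (11), the chain rule and Pinsker's inequality,
$$\mathbf E_xZ_x\le\mathbf E_0Z_x+\sqrt{h^2nu\,\mathbf E_0Z_x}.$$
By (10) and Jensen's inequality, the right side averages over $x$ to at most $1/S+1/4\le1/2$. The average regret is therefore at least $hun/4=\sqrt{Sun}/16\ge\sqrt{\kappa n}/16$.

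**3. The case $S<4$.**

By (10), there are $x,x'$ in the support of $y$ with
$$b:=\nu(Y_x\setminus Y_{x'})=\nu(Y_{x'}\setminus Y_x)\ge u(1-1/S)\ge\kappa/4.$$
Take $h=(32nb)^{-1/2}$. This is at most $1/2$, because $nb\ge K/(8\ln2N)\ge1/8$. Let $\mathbf P_\pm$ have Bernoulli means
$$\tfrac12\nu_i\big(1\pm h(\mathbf 1\{i\in Y_x\}-\mathbf 1\{i\in Y_{x'}\})\big).$$

In each instance the optimal value is at least $(u+hb)/2$, while the two values of any one strategy sum to at most $u$. So the two gaps of any strategy sum to at least $hb$.

By (11) and Pinsker's inequality, each of $\mathbf P_\pm$ is within total variation $\sqrt{2nh^2b}=1/4$ of $\mathbf P_0$. They are thus within $1/2$ of each other, and the average of their regrets is at least $nhb/4\ge\sqrt{\kappa n/2048}$.

In both cases the regret is at least $\sqrt{\kappa n/2048}=\frac1{64}\sqrt{Un/\ln2N}$.

**4. Upper bounds.**

Use (E) with $\varepsilon=U/K$. A largest $Y_x$ misses total mean at most $U$, and hence so does an optimal one. Let $\Delta(p)$ be the expected gap of a strategy drawn from $p$. Since $\sigma_i^2\le\mu_i$,
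$$W(p)\le\sum_i\mu_i(1-w_i)+\varepsilon K\le2U+\Delta(p).$$
By (1), the regret $R$ after a successful warm-up satisfies
$$R\le\frac{\ln|F|}\eta+\frac{e^2\eta}2(2Un+R)+2\eta Un.$$
Taking $\eta=\min\{e^{-2},\sqrt{\ln|F|/(Un)}\}$ gives $R=O(\sqrt{Un\ln|F|}+\ln|F|)$. As $\ln|F|\le K$, adding the warm-up cost proves the general upper bound.

For (8), the additive term is $O(\sqrt n)$ when $n\ge K^{17}$. If $d>K/2$, then $\ln|F|=\ln K\le\ln2d$. If $d\le K/2$, then $K\le2(K-d)$ and Theorem 1 applies. ∎
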